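\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathsf{RR}}
\newcommand{\RRpd}{\mathsf{RR}\text{-}\mathsf{pd}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decay on Plateau: Tight Last-Iterate Stationarity\\ Guarantees for Random Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast random reshuffling ($\RR$) can make the gradient small when its step size may react to the run. Consider $n$ components that are $\sL$-smooth and $\rho$-weakly convex, with gradient variance $\sigma^2$ and initial gap $\Delta$. We analyze a simple rule: keep the step size constant until the averaged stochastic gradients become small, then halve it at regular intervals. With high probability, the \emph{last iterate} has gradient norm at most $\eps$ after
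\[
\tilde{\mathcal O}\Big(\frac{\Delta}{\eps^2}\Big(\sL+n\bar\rho+\min\Big\{\frac{\bar\rho\sigma^2}{\eps^2},\frac{\sqrt{n\bar\rho\sL}\,\sigma}{\eps}\Big\}\Big)\Big),\qquad \bar\rho=\max\{\rho,\eps^2/\Delta\},
\]
gradient evaluations. This improves the known bounds, including those in expectation, by a factor of up to $n$, and no constant step size achieves it. For $\eps\lesssim\sigma/\sqrt n$ we prove a lower bound that matches up to logarithms. It holds for every sequence of epoch step sizes up to $1/\sL$, every ordering of the data, and every stopping rule. The main tool is a concentration property for the whole trajectory: $\RR$ follows gradient descent until its step sizes add up to order $1/\rho$, however large $\sL$ is.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x).
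\end{equation}
The goal is an $\eps$-stationary point, that is, a point with $\|\nabla f(x)\|\le\eps$.

\textbf{Assumption.} We keep separate track of positive and negative curvature.

\begin{assumption}\label{ass}
Each $\nabla f_j$ is $\sL$-Lipschitz, and each $f_j+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le\sL$. The initial point satisfies $f(x_0)-\bar f\le\Delta$ with $\bar f=\inf f$. For all $x$,
\begin{equation}\label{eq:var}
\frac1n\sum_{j=1}^n\|\nabla f_j(x)-\nabla f(x)\|^2\le\sigma^2 .
\end{equation}
\end{assumption}

Every smooth problem is covered by $\rho=\sL$, and convex components correspond to $\rho=0$. Often $\rho\ll\sL$. One example is a convex loss with a weak nonconvex regularizer. Another is the logistic loss of a two-layer $\tanh$ network of width $m$, with unit inputs and fixed output weights $\pm m^{-1/2}$. There $\sL,\sigma=\mathcal O(1)$ and $\rho=\mathcal O(m^{-1/2})$; cf.\ \cite{lzb}. No tail condition beyond \eqref{eq:var} is imposed, and Proposition~\ref{prop:growth} allows the variance to grow with $f$.

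\textbf{The random reshuffling method.} In epoch $t$, $\RR$ draws a fresh uniform permutation $\pi_t$ of $\{1,\dots,n\}$ and computes
\begin{equation}\label{eq:RR}
x_t^0=x_t,\qquad x_t^i=x_t^{i-1}-\alpha_t\nabla f_{\pi_t^i}(x_t^{i-1})\quad(1\le i\le n),\qquad x_{t+1}=x_t^n .
\end{equation}
The mean of the gradients used in the epoch, $g_t=(x_t-x_{t+1})/(n\alpha_t)$, is available for free.

\textbf{Motivations.} The best known complexity of $\RR$ for \eqref{eq:problem} is
\begin{equation}\label{eq:old}
\mathcal O\Big(\frac{\Delta}{\eps^2}\Big(n\sL+\frac{\sqrt n\,\sL\sigma}{\eps}\Big)\Big)
\end{equation}
in expectation \cite{mkr,nguyen}. Yu and Li \cite{yuli} obtained the same order in $n$ and $\eps$, up to logarithms, with high probability. They also showed that stopping when $\|g_t\|$ is small certifies the last iterate. These analyses use, from the start, a step size below $1/(n\sL)$ that is small enough for the final accuracy. As a result, \eqref{eq:old} never improves on gradient descent. Practitioners instead start with a large step size and cut it geometrically, often when progress stalls. The experiments in \cite{yuli} also use step decay, which their theory does not cover. We ask whether the statistic $g_t$ can tell $\RR$ when to cut the step size, what this gains, and whether any other rule gains more.

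\subsection{Our Results}
Set $\bar\rho=\max\{\rho,\eps^2/\Delta\}$ and
\begin{equation}\label{eq:N}
N_\star=\frac{\Delta}{\eps^2}\Big(\sL+n\bar\rho+\min\Big\{\frac{\bar\rho\sigma^2}{\eps^2},\ \frac{\sqrt{n\bar\rho\sL}\,\sigma}{\eps}\Big\}\Big).
\end{equation}

\textbf{A faster last-iterate guarantee.} Algorithm~\ref{alg} averages $g_t$ over a window of epochs and begins step decay when the average is small. The update \eqref{eq:RR} is unchanged. With high probability, its last iterate is $\eps$-stationary after $\tilde{\mathcal O}(N_\star)$ evaluations (Theorem~\ref{thm:main}). Compared with \eqref{eq:old}, the factor $n\sL$ becomes $\sL+n\bar\rho$, and the factor $\sL$ in the $\eps^{-3}$ term becomes $\sqrt{\bar\rho\sL}$. If $\sigma^2\asymp n\eps^2$ and $\bar\rho\le\sL/n$, the gain is a factor $n$, up to logarithms.

For convex components with a minimizer within distance $D$, the cost is
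\[
\tilde{\mathcal O}\Big(n+\frac{\sL D}{\eps}+\min\Big\{\frac{\sigma^2}{\eps^2},\frac{\sqrt{n\sL D}\,\sigma}{\eps^{3/2}}\Big\}\Big)
\]
(Corollary~\ref{cor:convex}). Converting the known objective-gap bounds into gradient bounds gives $\eps^{-4}$ and $\eps^{-3}$ in the last two terms.

\textbf{A matching lower bound.} For $\eps\lesssim\sigma/\sqrt n$, we construct one instance on which \eqref{eq:RR} needs $\Omega(N_\star)$ evaluations for \emph{all} step sizes $\alpha_t\le1/\sL$ and \emph{all} permutations (Theorem~\ref{thm:lower}). Hence no schedule in this range, data ordering, stopping rule, or averaging scheme improves on Algorithm~\ref{alg} by more than logarithms. We also show that every constant step size needs $\Omega(n\sL\Delta/\eps^2)$ evaluations, even for convex components (Proposition~\ref{prop:const}).

The upper bound rests on a \emph{concentration property for the trajectory} (Theorem~\ref{thm:shadow}). In a single epoch, $\RR$ departs from gradient descent by about $\alpha\sqrt n\,\sigma$. These departures are biased, so over $W$ epochs they could add up linearly. We show that their accumulation is governed by $\sqrt W$ instead.

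\subsection{Prior Arts}
\textbf{Nonconvex guarantees.} The recent survey \cite{survey} records \eqref{eq:old} as the state of the art and lists no lower bound specific to $\RR$ for smooth nonconvex sums. The case $\rho=\sL$ of Theorem~\ref{thm:lower} shows that \eqref{eq:old} is tight for that class. Incremental methods for nonsmooth weakly convex sums were studied in \cite{lzsl}, with $\mathcal O(\eps^{-4})$ epochs for the gradient of the Moreau envelope. The closest work to ours is \cite{yuli}, from which we take the statistic $g_t$ and a concentration inequality.

\textbf{Large step sizes and last iterates.} For convex components, Liu \cite{liu} proved sharp bounds on the expected objective gap of the averaged iterate with step sizes of order $1/\sL$. Last-iterate objective gaps are treated in \cite{liuzhou,chenzhang,lgh}. The bounds in \cite{liu,chenzhang} need the variance only at a minimizer, which is weaker than \eqref{eq:var}. They do not address nonconvex components or give our gradient rates. Lower bounds for convex and strongly convex problems appear in \cite{safran,rajput,cha,liu}.

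\textbf{Small gradients and step decay under independent sampling.} For SGD with replacement, Davis and Drusvyatskiy \cite{dd} obtained a complexity proportional to $\rho\eps^{-4}$ for the Moreau envelope. Allen-Zhu \cite{az} obtained $\tilde{\mathcal O}(\eps^{-2}+\rho\eps^{-4})$ for the true gradient by recursive regularization; see also \cite{foster}. Our decay phase follows the multiscale idea of that method but adds no regularizer. Step decay was analyzed in \cite{ge,wang}, and cuts triggered by the displacement of the iterates in \cite{pesme}.

\section{Concentration Property for the Trajectory}\label{sec:conc}
Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Assumption~\ref{ass} is in force. We write $\gamma=\alpha n$, and GD means the iteration $w\mapsto w-\alpha\nabla f(w)$.

We use three known facts. First, if $u_1,\dots,u_n$ sum to zero and $\sum_j\|u_j\|^2\le V$, then for each $m$ and a uniform permutation $\pi$,
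\begin{equation}\label{eq:YL}
\mathbb P\Big[\Big\|\sum_{i\le m}u_{\pi^i}\Big\|>2p\sqrt V\Big]\le8e^{-p}.
\end{equation}
This is \cite[Theorem 2.2]{yuli} for the components $\frac12\|x+u_j\|^2$ at $x=0$. Second, by Freedman's inequality \cite{freedman}, a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, ever exceeds $s$ with probability at most $\exp(-s^2/(2v+2bs/3))$. Third, summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{i\le m}a_ib_i\Big|\le2a_m\max_{k\le m}\Big|\sum_{i\le k}b_i\Big|\qquad\text{if }0\le a_1\le\dots\le a_m .
\end{equation}
As in \cite{dog}, this lets us normalize random vectors by their running maximum.

The first lemma extends \eqref{eq:YL} to vectors that change during the epoch and to adaptive test directions.

\begin{lemma}[adaptive concentration]\label{lem:conc}
Let $u_j^i$, $1\le i,j\le n$, be deterministic vectors with $\sum_ju_j^i=0$ and $\sum_j\|u_j^i\|^2\le V$ for each $i$. Put $\xi^i=u^i_{\pi^i}$, and let $v^i$ be a vector determined by $\pi^1,\dots,\pi^{i-1}$. If $p\ge1+\log n$, then with probability at least $1-11ne^{-p}$,
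\[
\sum_{i=1}^n\|\xi^i\|^2\le4pV,\qquad\Big|\sum_{i\le m}\ip{\xi^i}{v^i}\Big|\lesssim p^2\sqrt V\max_{i\le m}\|v^i\|\quad\text{for all }m\le n.
\]
\end{lemma}

\begin{proof}
Scale so that $V=1$. By \eqref{eq:abel} with $a_i=\max_{l\le i}\|v^l\|$, we may assume $\|v^i\|\le1$. The conditional mean of $\xi^i$ given the past is
\[
\mu^i=-\frac1{n-i+1}\sum_{l<i}u^i_{\pi^l}.
\]
Applying \eqref{eq:YL} for each $i$ gives $\sum_i\|\mu^i\|\le2p(1+\log n)\le2p^2$, except with probability $8ne^{-p}$.

Next, $\|\xi^i\|\le1$, and the conditional mean of $\|\xi^i\|^2$ is at most $1/(n-i+1)$. These conditional means sum to at most $p$. By Freedman's inequality, except with probability $3e^{-p}$, we have $\sum_i\|\xi^i\|^2\le4p$ and all partial sums of $\ip{\xi^i-\mu^i}{v^i}$ lie in $[-3p,3p]$.
\end{proof}

We now compare one epoch of $\RR$ with $n$ steps of GD, possibly started elsewhere.

\begin{lemma}[one-epoch comparison]\label{lem:epoch}
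Suppose that $\alpha\sL\le1/4$, $\gamma\rho\le1/64$, and $p\ge1+\log n$. Let $x^0,\dots,x^n$ be an epoch of $\RR$ and $w^0,\dots,w^n$ be GD iterates, with $x^0,w^0$ fixed. Define
\[
z^i=x^i-w^i,\quad\xi^i=\nabla f_{\pi^i}(w^{i-1})-\nabla f(w^{i-1}),\quad\zeta=\alpha\sum_{i=1}^n\xi^i,\quad r=p^2\alpha\sqrt n\,\sigma .
\]
With probability at least $1-33ne^{-p}$, we have $\|\zeta\|\le Cr$, $\max_i\|z^i\|\le2\|z^0\|+Cr$, and
\begin{equation}\label{eq:epoch}
\|z^n\|^2\le\|z^0-\zeta\|^2+24\gamma\rho\|z^0\|^2+C\min\Big\{\gamma\sL r^2,\ r^2+r\max_i\|z^i-z^0\|\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S^i=\sum_{l\le i}\xi^l$. Apply Lemma~\ref{lem:conc} with $V=n\sigma^2$ three times, taking $v^i=S^{i-1}$, $v^i=z^{i-1}$, and $v^i=z^{i-1}-z^0$. Since $\|S^m\|^2=\sum_{i\le m}(\|\xi^i\|^2+2\ip{\xi^i}{S^{i-1}})$, the first choice yields $\alpha\max_i\|S^i\|\lesssim r$. In particular $\|\zeta\|\lesssim r$.

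Put $h^i=\nabla f_{\pi^i}(x^{i-1})-\nabla f_{\pi^i}(w^{i-1})$, so that $z^i=z^{i-1}-\alpha(h^i+\xi^i)$. Each $f_j+\frac\rho2\|\cdot\|^2$ is convex and $2\sL$-smooth, so cocoercivity gives
\[
\|h^i+\rho z^{i-1}\|^2\le2\sL\ip{h^i+\rho z^{i-1}}{z^{i-1}}.
\]
Together with $\|h^i\|^2\le2\|h^i+\rho z^{i-1}\|^2+2\rho^2\|z^{i-1}\|^2$, this implies
\begin{equation}\label{eq:coco}
-2\ip{h^i}{z^{i-1}}\le-\frac{\|h^i\|^2}{2\sL}+3\rho\|z^{i-1}\|^2 .
\end{equation}
Since $\alpha\sL\le1/4$, we obtain
\begin{equation}\label{eq:step}
\|z^i\|^2\le(1+3\alpha\rho)\|z^{i-1}\|^2-2\alpha\ip{\xi^i}{z^{i-1}}+2\alpha^2\|\xi^i\|^2 .
\end{equation}
Let $M=\max_i\|z^i\|$. Summing \eqref{eq:step} gives $M^2\le\|z^0\|^2+3\gamma\rho M^2+CrM+Cr^2$, hence $M\le2\|z^0\|+Cr$. It follows that
\begin{equation}\label{eq:M}
3\gamma\rho M^2\le24\gamma\rho\|z^0\|^2+C\min\{1,\gamma\sL\}r^2 .
\end{equation}

For the second bound in \eqref{eq:epoch}, sum \eqref{eq:step} over the epoch, write
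\[
\alpha\sum_i\ip{\xi^i}{z^{i-1}}=\ip{\zeta}{z^0}+\alpha\sum_i\ip{\xi^i}{z^{i-1}-z^0},
\]
and use the third choice of $v^i$ together with \eqref{eq:M}.

For the first bound we shift the iterates by partial sums of the noise, a device related to the shuffled limit points of \cite{mkr}. Let $\hat z^i=z^i-\alpha(S^n-S^i)$. Then $\hat z^0=z^0-\zeta$, $\hat z^n=z^n$, $\hat z^i=\hat z^{i-1}-\alpha h^i$, and $\|\hat z^i-z^i\|\lesssim r$. By \eqref{eq:coco},
\[
\|\hat z^i\|^2-\|\hat z^{i-1}\|^2\le3\alpha\rho M^2-\frac{\alpha}{4\sL}\|h^i\|^2+C\alpha r\|h^i\|\le3\alpha\rho M^2+C\alpha\sL r^2 .
\]
Sum over $i$ and apply \eqref{eq:M}.
\end{proof}

The next lemma is deterministic. In it, part (a) includes the self-contractedness of gradient paths \cite{dls}. Part (c) is a discrete, weakly convex form of Brezis's smoothing estimate for gradient flows \cite{brezis}; see \cite{tb} for related potentials. Its leading factor is close to one, which will let us apply it repeatedly.

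\begin{lemma}[properties of gradient descent]\label{lem:gd}
Let $\Phi$ be the map given by $m$ steps of GD, where $\alpha\sL\le1$, $s=\alpha m$, and $\rho s\le1/64$. Write $P(x)=\|\Phi(x)-x\|$. For any $x,y$, with $b=\|x-y\|$ and $G=\|\nabla f(y)\|$, the following hold.
\begin{enumerate}
\item[(a)] Along the path from $x$ to $\Phi(x)$, $f$ is nonincreasing and all iterates lie within $2P(x)$ of $\Phi(x)$. Moreover, $s\|\nabla f(\Phi(x))\|\le2P(x)$ and $P(x)^2\le2s(f(x)-\bar f)$.
\item[(b)] $P(x)\le3b+2sG$.
\item[(c)] $\|\nabla f(\Phi(x))\|^2\le e^{8\rho s}(G^2+b^2/s^2)$.
\item[(d)] For arbitrary points $x_0,\dots,x_{T-1}$ and $y_t=\Phi(x_t)$,
\[
\sum_{t=0}^{T-1}P(x_t)^2+64s\big(f(y_{T-1})-f(y_0)\big)\le82\Big(P(x_0)^2+\sum_{t=1}^{T-1}\|x_t-y_{t-1}\|^2\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w^0=x,w^1,\dots$ be the iterates, and put
\[
q=1+\alpha\rho,\quad A_k=\alpha\|\nabla f(w^k)\|,\quad B_k=\|w^k-y\|^2,\quad F_k=2\alpha(f(w^k)-f(y)).
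\]
The function $\psi=\frac12\|\cdot\|^2-\alpha f$ is convex and $q$-smooth, and $w^{k+1}=\nabla\psi(w^k)$. Hence $A_{k+1}\le qA_k$ and $\sqrt{B_{k+1}}\le q\sqrt{B_k}+\alpha G$. Thus
\begin{equation}\label{eq:R}
R:=\max_{k\le m}\|w^k-y\|\le e^{\rho s}(b+sG),\qquad R^2\le3(b^2+s^2G^2).
\end{equation}
Since $P(x)\le b+R$, this proves (b).

Apply $\psi(w')\ge\psi(w)+\ip{\nabla\psi(w)}{w'-w}+\frac1{2q}\|\nabla\psi(w')-\nabla\psi(w)\|^2$ with $w=w^k$ and $w'=w^{k+1}$. It reads
\begin{equation}\label{eq:F}
F_k-F_{k+1}\ge A_k^2+A_{k+1}^2/q .
\end{equation}
Weak convexity and \eqref{eq:F} give
\begin{equation}\label{eq:B}
B_{k+1}\le qB_k-F_k+A_k^2\le qB_k-F_{k+1}-A_{k+1}^2/q .
\end{equation}
For $1\le k\le m$ we have $A_k^2/q\ge e^{-2\rho s}A_m^2$, and therefore $F_k\ge F_m+2(m-k)e^{-2\rho s}A_m^2$. Summing \eqref{eq:B} and using $\sum_{k=1}^m(2(m-k)+1)=m^2$ yields
\begin{equation}\label{eq:pot}
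e^{-2\rho s}s^2\|\nabla f(w^m)\|^2+2s\big(f(w^m)-f(y)\big)+\|w^m-y\|^2\le b^2+\rho sR^2 .
\end{equation}

For (a), monotonicity and the bound $P(x)^2\le m\sum_{k<m}A_k^2\le2s(f(x)-\bar f)$ follow from \eqref{eq:F}. Now take $y=w^m$. Then $F_k\ge0$ for $k\le m$, so \eqref{eq:B} gives $R^2\le e^{\rho s}P(x)^2$, and \eqref{eq:pot} gives the gradient bound.

For (c), weak convexity at $y$ shows that $2s(f(w^m)-f(y))+\|w^m-y\|^2\ge-s^2G^2-\rho sR^2$. Insert this into \eqref{eq:pot} and use \eqref{eq:R}.

For (d), let $G_t=\|\nabla f(y_t)\|$ and $b_t=\|x_t-y_{t-1}\|$. With $x=x_t$ and $y=y_{t-1}$, \eqref{eq:pot} and \eqref{eq:R} give
\[
\tfrac12s^2G_t^2+2s\big(f(y_t)-f(y_{t-1})\big)\le2b_t^2+\tfrac14s^2G_{t-1}^2 .
\]
Summing, and using $sG_0\le2P(x_0)$, we find
\[
s^2\sum_{t=0}^{T-1}G_t^2+8s\big(f(y_{T-1})-f(y_0)\big)\le8P(x_0)^2+8\sum_{t=1}^{T-1}b_t^2 .
\]
Finally, (b) gives $P(x_t)^2\le18b_t^2+8s^2G_{t-1}^2$ for $t\ge1$.
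\end{proof}

We can now control many epochs at once. By \eqref{eq:epoch}, the bias of an epoch is bounded by how much $z$ \emph{changes} during it. By Lemma~\ref{lem:gd}(d), these changes have a small sum of squares.

\begin{theorem}[concentration of the trajectory]\label{thm:shadow}
Run $W$ epochs of $\RR$ from a fixed point $x_0$ with step size $\alpha\le1/(4\sL)$. Suppose that $\lambda=\alpha nW$ satisfies $\rho\lambda\le1/64$. Let $w_t$ be the result of $nt$ steps of GD from $x_0$. For $p\ge1+\log(n^2W)$, set
\[
P=\|w_W-x_0\|,\qquad\eta=p^3\sigma\sqrt{\alpha\lambda\min\{1,\alpha n\sL\}} .
\]
With probability at least $1-68nWe^{-p}$,
\[
\max_{t\le W}\|x_t-w_t\|^2\lesssim\eta(\eta+P).
\]
\end{theorem}

\begin{proof}
Let $z_t=x_t-w_t$ and $E=\max_{t\le W}\|z_t\|$, and write $z_t^i$ for the corresponding differences inside epoch $t$. Let $\Phi$ be the $n$-step GD map, $y_t=\Phi(x_t)$, and $\ell_t=\|w_{t+1}-w_t\|$. Note that $\eta=pr\sqrt{W\min\{1,\gamma\sL\}}$.

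In each epoch, apply Lemma~\ref{lem:epoch} conditionally on the past, once with $w^0=w_t$ and once with $w^0=x_t$. All conclusions hold except with probability $66nWe^{-p}$. The second application shows that epoch $t$ stays within $Cr$ of the GD path from $x_t$. In particular, $\|x_{t+1}-y_t\|\lesssim r$.

\textbf{Step 1: Movement within the epochs.} Suppose that all points in Lemma~\ref{lem:gd}(d) lie in a set of diameter $R$. Then weak convexity and part (a) give
\[
s\big(f(y_0)-f(y_{T-1})\big)\le s\|\nabla f(y_0)\|R+\rho sR^2/2\lesssim R^2 .
\]
By part (a) for the whole path, the points $w_t$ have mutual distances at most $4P$. Hence the points $x_t,y_t$ have mutual distances at most $C(P+E+r)$. Part (d) with $s=\gamma$, applied to the two sequences, gives
\begin{equation}\label{eq:move}
\sum_{t<W}\ell_t^2\lesssim P^2,\qquad\sum_{t<W}\|y_t-x_t\|^2\lesssim P^2+E^2+Wr^2 .
\end{equation}
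Part (a) also gives $\max_i\|z_t^i-z_t\|\lesssim r+\|y_t-x_t\|+\ell_t$. We claim that
\begin{equation}\label{eq:bias}
\sum_{t<W}\min\Big\{\gamma\sL r^2,\ r^2+r\max_i\|z_t^i-z_t\|\Big\}\lesssim\eta(\eta+P+E).
\end{equation}
If $\gamma\sL\le1$, use the first entry of the minimum. Otherwise use the second entry, the Cauchy--Schwarz inequality, and \eqref{eq:move}.

\textbf{Step 2: The centered terms.} Let $\zeta_t$ be the vector $\zeta$ for the choice $w^0=w_t$. The GD path is deterministic, so the $\zeta_t$ are independent and have mean zero. The maps $\nabla f_j-\nabla f$ are $2\sL$-Lipschitz and sum to zero at $w_t$. Hence $\|\zeta_t\|\le8\gamma\sL\ell_t$ surely. Also $\|\zeta_t\|\le\alpha n\sqrt n\,\sigma\le nr$ surely.

Define the deterministic numbers $c_t=\min\{Cr,8\gamma\sL\ell_t\}$, with $C\ge1$ from Lemma~\ref{lem:epoch}. Then $\|\zeta_t\|\le nc_t$ surely, and $\|\zeta_t\|\le c_t$ except with probability $33ne^{-p}$. By \eqref{eq:move},
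\begin{equation}\label{eq:ct}
p\sum_{t<W}c_t^2\lesssim p\min\{Wr^2,\ \gamma\sL r\sqrt W P\}\le\eta(\eta+P),
\end{equation}
where we use the first entry if $\gamma\sL>1$ and the second otherwise.

Let $\tilde\zeta_t=\zeta_t\mathbf 1\{\|\zeta_t\|\le c_t\}$. This equals $\zeta_t$ on our event, and $\|\mathbb E\tilde\zeta_t\|\le33n^2e^{-p}c_t\le33c_t/W$. Apply the maximal Azuma--Hoeffding inequality to the martingale differences
\[
\ip{\tilde\zeta_t-\mathbb E\tilde\zeta_t}{z_t}\big/\max_{l\le t}\|z_l\|\qquad(0/0:=0),
\]
which are bounded by $2c_t$. With \eqref{eq:abel} and \eqref{eq:ct}, except with further probability $2e^{-p}$,
\begin{equation}\label{eq:mart}
\Big|\sum_{t<k}\ip{\zeta_t}{z_t}\Big|\lesssim\sqrt{\eta(\eta+P)}\,\max_{t<k}\|z_t\|\qquad\text{for all }1\le k\le W .
\end{equation}

\textbf{Step 3: Summation.} Sum \eqref{eq:epoch} up to the epoch at which $E$ is attained. Since $z_0=0$ and $24\rho\lambda\le3/8$, inequalities \eqref{eq:bias}--\eqref{eq:mart} give
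\[
E^2\le\tfrac38E^2+CE\sqrt{\eta(\eta+P)}+C\eta(\eta+P+E).
\]
Solving for $E$ finishes the proof.
\end{proof}

\section{Stopping Criterion, Step Decay, and the Last Iterate}\label{sec:upper}

\subsection{Random Reshuffling with Decay on Plateau}
A \emph{window} is a block of $W$ epochs with a common step size. Algorithm~\ref{alg} applies the test of Yu and Li to a whole window. With a large step size, passing the test only shows that the iterate is \emph{close to} a point with a small gradient. The decay phase converts this into a small gradient at the iterate itself.

\begin{algorithm}[t]
\caption{$\RRpd$: Random Reshuffling with Plateau-Triggered Decay}\label{alg}
\KwIn{initial point $x_0$, accuracy $\eps$, step size $\alpha$, integers $W$ and $K$}
\Repeat{$\|\bar g\|\le\eps/5$}{
Run $W$ epochs of \eqref{eq:RR} with step size $\alpha$\;
Let $\bar g$ be the average of $g_t$ over these epochs\;}
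\For{$k=1,\dots,K$}{
Run $W$ epochs of \eqref{eq:RR} with step size $2^{-k}\alpha$\;}
\Return the current iterate $x_{\rm out}$\;
\end{algorithm}

\textbf{Parameters.} Fix $\delta\in(0,1)$ and $\lambda>0$ with $\rho\lambda\le1/64$. For a sufficiently large universal constant $C_0$, set
\begin{equation}\label{eq:par}
\begin{gathered}
p=C_0\log\Big(\frac n\delta\Big(2+\frac\sigma\eps+\lambda\sL+\frac{\Delta}{\lambda\eps^2}\Big)\Big),\qquad\mathsf M=\frac{p^9\sigma^2}{n\eps^2},\qquad K=\lceil\log_2(2+\lambda\sL)\rceil,\\
W=\Big\lceil\frac{4\lambda\sL}{n}+\min\big\{\mathsf M,\sqrt{\mathsf M\lambda\sL}\big\}\Big\rceil,\qquad\alpha=\frac{\lambda}{nW}.
\end{gathered}
\end{equation}
Then $\alpha\sL\le1/4$ and $K\le p$.

Number the windows from zero, and let $\tau$ be the first one that passes the test. Let $\lambda_k$ be the sum of the $nW$ step sizes in window $k$. Thus $\lambda_k=\lambda$ for $k\le\tau$, and $\lambda_k$ halves in each later window. Let $x_{(k)}$ be the starting point of window $k$, and let $y_{(k)}$ be the result of $nW$ GD steps from $x_{(k)}$ with that window's step size. Put
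\[
P_k=\|y_{(k)}-x_{(k)}\|,\qquad E_k=\|x_{(k+1)}-y_{(k)}\| .
\]
In this notation, the test reads $\|x_{(k+1)}-x_{(k)}\|\le\lambda\eps/5$.

\textbf{Handling randomness.} The starting point and the step size of a window are determined by the past, so Theorem~\ref{thm:shadow} applies conditionally. Since $W\ge\mathsf M$ or $W^2\ge\mathsf M\lambda\sL$, its parameter $\eta$ in window $k$ satisfies
\[
\frac{\eta}{\lambda_k}=p^3\sigma\sqrt{\frac{\min\{1,\lambda_k\sL/W\}}{nW}}\le\nu:=\eps p^{-3/2}.
\]
Let $\bar k=\lceil2\cdot10^4\Delta/(\lambda\eps^2)\rceil+K+1$. Let $\mathcal E$ be the intersection of the good events of that theorem over those of the first $\bar k$ windows that are run. The number $n^2W\bar k/\delta$ is at most $Cp^9$ times a fixed power of the argument of the logarithm defining $p$. So, for large $C_0$, the requirement on $p$ is met and $\mathbb P[\mathcal E]\ge1-\delta$. On $\mathcal E$, these windows satisfy
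\begin{equation}\label{eq:Ek}
E_k^2\le C\lambda_k\nu(\lambda_k\nu+P_k),\qquad\text{and hence}\qquad E_k\le\frac{P_k+\lambda_k\eps}{100},
\end{equation}
again because $C_0$ is large.

\begin{lemma}[time to reach a plateau]\label{lem:stop}
On $\mathcal E$, we have $\tau\le2\cdot10^4\Delta/(\lambda\eps^2)$, and $P_k\ge\lambda\eps/6$ for all $k<\tau$.
\end{lemma}

\begin{proof}
Suppose that the first $T$ windows fail the test, where $1\le T\le\bar k$. For $k<T$ we have $P_k+E_k>\lambda\eps/5$. By \eqref{eq:Ek}, this gives $P_k\ge\lambda\eps/6$ and $E_k\le0.07P_k$. Lemma~\ref{lem:gd}(a) gives $P_0^2\le2\lambda\Delta$ and $f(y_{(0)})\le f(x_0)$. By Lemma~\ref{lem:gd}(d) with $s=\lambda$,
\[
\sum_{k<T}P_k^2\le64\lambda\Delta+164\lambda\Delta+\tfrac12\sum_{k<T}P_k^2 .
\]
Therefore
\begin{equation}\label{eq:sumP}
T\lambda^2\eps^2/36\le\sum_{k<T}P_k^2\le456\lambda\Delta .
\end{equation}
This excludes $T=\bar k$ and proves the bound on $\tau$.
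\end{proof}

\subsection{The Last-Iterate Guarantee}
Losing a constant factor in each of the $K$ decay windows would cost a power of $\lambda\sL$. The next proof avoids this loss.

\begin{lemma}[step decay certifies the last iterate]\label{lem:decay}
On $\mathcal E$, we have $\|\nabla f(x_{\rm out})\|\le\eps$. Moreover, $x_{\rm out}$ and all $y_{(k)}$ with $\tau\le k\le\tau+K$ lie within $6\lambda\eps$ of $x_{(\tau)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stop}, \eqref{eq:Ek} holds in every window. For $k\ge\tau$, define $H_k\ge0$ by
\[
H_k^2=\|\nabla f(y_{(k)})\|^2+(2E_k/\lambda_k)^2 .
\]
The test gives $P_\tau\le\lambda\eps/5+E_\tau$. Hence $P_\tau\le\lambda\eps/4$ and $2E_\tau/\lambda\le\eps/40$. By Lemma~\ref{lem:gd}(a), $H_\tau\le0.525\eps$.

Let $\tau\le k<\tau+K$. Apply Lemma~\ref{lem:gd}(b) and (c) with $x=x_{(k+1)}$, $y=y_{(k)}$, and $s=\lambda_{k+1}=\lambda_k/2$. This gives
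\[
P_{k+1}\le4\lambda_{k+1}H_k,\qquad\|\nabla f(y_{(k+1)})\|^2\le e^{8\rho\lambda_{k+1}}H_k^2 .
\]
The first inequality and \eqref{eq:Ek} imply $(2E_{k+1}/\lambda_{k+1})^2\le C\nu(\nu+H_k)$. Adding the second, we obtain
\[
H_{k+1}\le e^{4\rho\lambda_{k+1}}(H_k+C\nu).
\]
Now $\sum_{k>\tau}\lambda_k\le\lambda$ and $K\nu\le\eps/\sqrt p$. For large $C_0$, every $\tau\le k\le\tau+K$ therefore satisfies
\[
H_k\le e^{1/16}(0.525\eps+C\eps/\sqrt p)\le0.6\eps .
\]
In the last window $k=\tau+K$ we have $\lambda_k\sL\le1$, so
\[
\|\nabla f(x_{\rm out})\|\le\|\nabla f(y_{(k)})\|+\sL E_k\le\sqrt2H_k\le\eps .
\]
Finally, $P_k+E_k\le3\lambda_k\eps$ for all $k\ge\tau$. Summing gives the distance bound.
\end{proof}

\begin{theorem}[high probability last-iterate complexity]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and run $\RRpd$ with the parameters \eqref{eq:par} and $\lambda=1/(64\bar\rho)$. With probability at least $1-\delta$, it stops after $\tilde{\mathcal O}(N_\star)$ stochastic gradient evaluations and returns a last iterate with $\|\nabla f(x_{\rm out})\|\le\eps$. Here $\tilde{\mathcal O}$ hides a fixed power of $p$.
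\end{theorem}

\begin{proof}
On $\mathcal E$, Lemma~\ref{lem:decay} gives stationarity. By Lemma~\ref{lem:stop} and $\bar\rho\Delta\ge\eps^2$, the number of windows is $\tau+K+1=\tilde{\mathcal O}(\bar\rho\Delta/\eps^2)$. Each costs
\begin{equation}\label{eq:window}
nW=\tilde{\mathcal O}\Big(n+\lambda\sL+\min\Big\{\frac{\sigma^2}{\eps^2},\frac{\sqrt{n\lambda\sL}\,\sigma}{\eps}\Big\}\Big)
\end{equation}
evaluations. The product is $\tilde{\mathcal O}(N_\star)$.
\end{proof}

\begin{corollary}[convex components]\label{cor:convex}
Suppose that $\rho=0$ and that a minimizer $x_*$ satisfies $\|x_0-x_*\|\le D$. Take $\lambda=20D/\eps$ in \eqref{eq:par}. With probability at least $1-\delta$, the first window passes the test, $\|\nabla f(x_{\rm out})\|\le\eps$, and $f(x_{\rm out})-\bar f\lesssim\eps D$. The number of evaluations is then
\[
\tilde{\mathcal O}\Big(n+\frac{\sL D}{\eps}+\min\Big\{\frac{\sigma^2}{\eps^2},\frac{\sqrt{n\sL D}\,\sigma}{\eps^{3/2}}\Big\}\Big).
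\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:gd}(b) with $y=x_*$ gives $P_0\le3D<\lambda\eps/6$, so $\tau=0$ by Lemma~\ref{lem:stop}. The cost is $K+1$ times \eqref{eq:window}. Lemma~\ref{lem:decay} gives the gradient bound and $\|x_{\rm out}-x_*\|\lesssim D$. Convexity then bounds the gap.
\end{proof}

Thus plain step decay already suffices in the convex case. If $\rho$ is unknown, one can interleave runs over a dyadic grid of $\lambda$ and check each output with one full gradient. This costs one more logarithmic factor.

Yu and Li allow the right side of \eqref{eq:var} to be $\mathsf A(f(x)-\bar f)+\mathsf B$, which holds whenever the smooth components are bounded below. For small $\eps$, the next result covers this setting with $\sigma^2=C_*\mathsf A\Delta+\mathsf B$.

\begin{proposition}[growing variance]\label{prop:growth}
There is a universal constant $C_*$ with the following property. If $\lambda(1+\lambda\sL)^2\eps^2\le\Delta$, then Theorem~\ref{thm:main} remains true when \eqref{eq:var} is assumed only on $\mathcal S=\{x:f(x)\le\bar f+C_*\Delta\}$.
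\end{proposition}

\begin{proof}
We used \eqref{eq:var} only along GD paths issued from the iterates $x_t$, and such a path stays in $\mathcal S$ if $x_t\in\mathcal S$. Drop from $\mathcal E$ all requirements attached to paths issued from outside $\mathcal S$. It suffices to show that, on this event, no $x_t$ in the first $\bar k$ windows leaves $\mathcal S$.

Suppose that $x_t$ is the first to leave, and that it is produced in window $k$. Let $w$ be the corresponding iterate on the GD path from $x_{(k)}$. The proof of Theorem~\ref{thm:shadow}, with its sums stopped at $x_t$, gives \eqref{eq:Ek} for the earlier windows and the same bound for $\|x_t-w\|$. The estimates in the proofs of Lemmas~\ref{lem:stop} and~\ref{lem:decay} then hold for the earlier windows.

Since $P_j^2\le2C_*\lambda\Delta$ for $j\le k$, each of these distances $E$ satisfies
\[
\sL E^2\lesssim\sL\lambda\nu\big(\lambda\nu+\sqrt{C_*\lambda\Delta}\big)\lesssim\sqrt{C_*}\,p^{-3/2}\Delta .
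\]
Hence $\sL E^2\le\Delta$ if $C_0$ is large in terms of $C_*$. Smoothness gives, for all $x,y$,
\begin{equation}\label{eq:double}
f(x)-\bar f\le2(f(y)-\bar f)+\sL\|x-y\|^2 .
\end{equation}
As $f(w)\le f(x_{(k)})$, we get $f(x_t)-\bar f\le3\Delta$ if $k=0$, and $f(x_t)-\bar f\le4(f(y_{(k-1)})-\bar f)+3\Delta$ otherwise.

For $j\le\min\{k-1,\tau\}$, Lemma~\ref{lem:gd}(d) and \eqref{eq:sumP} give $f(y_{(j)})-\bar f\lesssim\Delta$. For $\tau<j\le k-1$, the same bound follows from \eqref{eq:double}, since $\|y_{(j)}-y_{(\tau)}\|\le12\lambda\eps$ and $\sL\lambda^2\eps^2\le\Delta$. These constants do not depend on $C_*$, so a large $C_*$ contradicts $x_t\notin\mathcal S$.
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}
The hard instance is a long valley whose floor slopes gently downward. Along its walls are stretches where the slope is reversed. A large step size keeps the iterates on the walls for most of an epoch, so these stretches can be crossed only with small steps. The noise vectors are the vertices of a regular simplex,
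\[
u_j=\sigma\big(\mathbf e_j-\tfrac1n\mathbf 1\big)\in\mathbb R^n,
\]
the classical example of vectors whose partial sums are large in every order \cite{barany}. They sum to zero and satisfy $\|u_j\|\le\sigma$. Coordinate $j$ of $\sum_l\theta_lu_l$ is $\sigma(\theta_j-\frac1n\sum_l\theta_l)$. Hence, if the weights $\theta_l$ contain $h$ disjoint pairs that each differ by at least $a$, then
\begin{equation}\label{eq:simplex}
\Big\|\sum_l\theta_lu_l\Big\|^2\ge\sigma^2ha^2/2 .
\end{equation}

\begin{lemma}[the valley]\label{lem:valley}
There is a universal $C_1\ge100$ such that, for every integer $J\ge1$, some smooth $F:\mathbb R\times\mathbb R^n\to\mathbb R$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\nabla^2F\|\le C_1$ and $F(0,0)-\inf F\le C_1J$. The function $F(X,Y)+C_1X^2/2$ is convex, and $F$ itself is convex if $J=1$.
\item[(b)] $|\partial_XF|\le6$, and $\nabla_YF=\kappa(X,Y)Y$ with $1\le\kappa\le C_1$.
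\item[(c)] $\partial_XF=-2$ if $\|Y\|\le1$ and $X\le10J-7$.
\item[(d)] $\partial_XF=2$ if $\|Y\|\ge6$ and $X\in[10j,10j+3]$ for some integer $0\le j<J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth convex function $b$ with $b'=-2$ on $(-\infty,3]$ and $b'=2$ on $[4,\infty)$.

For $J=1$, fix a smooth convex $\psi$ that vanishes on $(-\infty,1]$ and has slope one on $[2,\infty)$. Put
\[
F=b\big(X+\psi(\|Y\|)\big)+2\psi(\|Y\|)+\tfrac12\|Y\|^2 .
\]
With $U=X+\psi(\|Y\|)$, this is $(b(U)+2U)-2X+\frac12\|Y\|^2$. It is convex because $U$ is convex and $b(U)+2U$ is convex and nondecreasing in $U$. The other claims follow by differentiation, using $\psi(6)\ge4$.

For $J\ge2$, fix a smooth $10$-periodic $\phi$ with $|\phi'|\le4$ and $\phi'=4$ on $[0,3]$. Fix a smooth $\chi$ with values in $[0,1]$, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Put
\[
F=b(X-10J)+\phi(X)\chi(\|Y\|)+\tfrac B2\|Y\|^2 .
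\]
The middle term, its Hessian, and $\phi(X)\chi'(\|Y\|)/\|Y\|$ are bounded independently of $n$ and $J$. A sufficiently large universal $B$ therefore gives (a) and (b). Parts (c) and (d) are immediate.
\end{proof}

\begin{theorem}[lower bound for all schedules and orders]\label{thm:lower}
Let $n\ge20$, $0\le\rho\le\sL$, and $\eps\le c\min\{\sigma/\sqrt n,\sqrt{\sL\Delta}\}$. There is an instance on $\mathbb R^{n+1}$ satisfying Assumption~\ref{ass}, with every component bounded below, for which the following holds. For every sequence of permutations and of step sizes $\alpha_t\in(0,1/\sL]$ in \eqref{eq:RR}, every convex combination of the iterates produced by the first $cN_\star$ evaluations has gradient norm greater than $\eps$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The instance.} Set
\[
m=\frac{\sigma^2}{n\eps^2},\quad\lambda=\min\Big\{\frac{C_1}{\rho},\frac{\Delta}{C_1\eps^2}\Big\},\quad J=\Big\lfloor\frac{\Delta}{C_1\lambda\eps^2}\Big\rfloor,\quad\mu=\min\Big\{\frac{\sL}{C_1},\frac m\lambda\Big\},\quad\gamma_*=\sqrt{\frac{\lambda}{m\mu}} .
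\]
For small $c$, the number $m$ exceeds any given constant and $\lambda\sL\ge C_1$. Consequently $\lambda\mu\ge1$, $\gamma_*\mu\le1$, and $\gamma_*/\lambda\le m^{-1/2}$. For $(a,y)\in\mathbb R\times\mathbb R^n$, define
\[
X=\frac a{\lambda\eps},\qquad Y=\frac{y}{\eps\sqrt{\lambda/\mu}},\qquad f=\lambda\eps^2F(X,Y),\qquad f_j=f+\ip{u_j}{y},
\]
and start at the origin. The components are $C_1\mu$-smooth, and they are bounded below by Lemma~\ref{lem:valley}(a) and (b). They are convex if $J=1$. If $J\ge2$, then $\lambda=C_1/\rho$, so they are $\rho$-weakly convex. The initial gap is at most $C_1J\lambda\eps^2\le\Delta$. Hence Assumption~\ref{ass} holds.

The half-space $X\le10J-7$ contains no $\eps$-stationary point. Indeed, $|\partial_af|=2\eps$ there if $\|Y\|\le1$, and otherwise $\|\nabla_yf\|\ge\eps\sqrt{\lambda\mu}\|Y\|>\eps$. It remains to bound the time needed to leave this half-space. A step with component $j$ is
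\begin{equation}\label{eq:dyn}
X\leftarrow X-(\alpha/\lambda)\,\partial_XF,\qquad y\leftarrow(1-\alpha\mu\kappa)y-\alpha u_j .
\end{equation}

\textbf{Step 2: Long epochs rarely visit the floor.} Let $C_2=2400C_1$. Call an epoch \emph{long} if $\gamma=\alpha n\ge C_2\gamma_*$, and \emph{short} otherwise. Call an iterate \emph{low} if $\|Y\|<6$, that is, if $\|y\|<\beta:=6\sigma\gamma_*/\sqrt n$.

In a long epoch, put $h=\lceil1200n\gamma_*^2/\gamma^2\rceil$. Then $h\le n/10$ and $(h-1)\alpha\le\gamma_*/(2C_1)$. Suppose that two inner iterates $i<i'$ are both low and $h\le i'-i\le n-h$. By \eqref{eq:dyn},
\[
y^{i'}=\theta y^i-\alpha\sum_{l=i+1}^{i'}\theta_lu_{\pi^l},
\]
where $\theta$ and the $\theta_l$ are products of factors $1-\alpha\mu\kappa\in[0,1]$. The last $h$ weights are at least $1-C_1\mu(h-1)\alpha\ge1/2$. At least $h$ labels do not occur and so have weight zero. By \eqref{eq:simplex}, $\|y^{i'}-\theta y^i\|^2\ge\alpha^2\sigma^2h/8\ge4\beta^2$, a contradiction. So at most $2h\le n/5$ of the iterates $0,\dots,n-1$ are low.

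\textbf{Step 3: Long epochs cannot cross a reversed stretch.} Fix $0\le j<J$ and write $Z=X-10j$. In a long epoch,
\[
6(2h+1)\frac\alpha\lambda=\frac{12(h-1)\alpha+18\alpha}{\lambda}\le\frac{24}{C_1}\le\frac14 .
\]
Every step changes $Z$ by at most $6\alpha/\lambda$. While $Z\in[0,3]$, a step from an iterate that is not low decreases $Z$ by $2\alpha/\lambda$. If $Z^i\le2$, induction on $i'\ge i$ therefore gives
\begin{equation}\label{eq:cap}
Z^{i'}\le\max\Big\{Z^i,\frac{6\alpha}{\lambda}\Big\}+\frac{6\alpha}{\lambda}\,\#\{l\in[i,i'):\text{iterate }l\text{ is low}\}\le\max\{Z^i,0\}+\frac14 .
\end{equation}
Suppose now that $Z^0\in[1,2]$. If some inner iterate has $Z<0$, then $Z^n\le1/4$ by \eqref{eq:cap}. Otherwise the epoch stays in $[0,3]$, and
\[
Z^n-Z^0\le\frac\alpha\lambda\Big(6\cdot\frac n5-2\cdot\frac{4n}5\Big)<0 .
\]
In both cases the epoch makes no forward progress.

\textbf{Step 4: Counting.} During a short epoch, $Z$ moves by at most $6C_2\gamma_*/\lambda$, which is at most $1/4$ for large $m$. By this and \eqref{eq:cap}, an epoch that leaves the half-space must start at $X>10(J-1)+2$.

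For each $j$, consider the first time an epoch ends at $Z>2$, and the last epoch up to then that starts at $Z<1$. The latter ends at $Z\le5/4$. The following epochs start in $[1,2]$, and only short ones advance. So at least $\lambda/(8C_2\gamma_*)$ epochs start in $[10j+1,10j+2]$. These intervals are disjoint, and leaving the half-space thus takes at least $nJ\lambda/(8C_2\gamma_*)$ evaluations.

It also takes at least $J\lambda\sL/2$ evaluations, because each step moves $X$ by at most $6/(\lambda\sL)$. Finally, $J\lambda\asymp\Delta/\eps^2$, $\lambda\asymp1/\bar\rho$, and
\[
\frac n{\gamma_*}=n\sqrt{\frac{m\mu}{\lambda}}\asymp\min\Big\{\frac{\sqrt{n\bar\rho\sL}\,\sigma}{\eps},\frac{\bar\rho\sigma^2}{\eps^2}\Big\},\qquad\frac n{\gamma_*}\ge\frac n\lambda\asymp n\bar\rho .
\]
Together these bounds give $cN_\star$.
\end{proof}

The theorem holds for every realized sequence, so it covers step sizes and permutations chosen with full knowledge of the instance. The last result shows that changing the step size is necessary.

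\begin{proposition}[constant step sizes are slower]\label{prop:const}
Under the conditions of Theorem~\ref{thm:lower}, there is an instance with convex components on which, for every constant step size $\alpha\le1/\sL$ and all permutations, $\|\nabla f(x_t)\|>\eps$ whenever $t\le\sL\Delta/(32\eps^2)$.
\end{proposition}

\begin{proof}
Let $f_j(a,y)=b(a)+\frac{\sL}2\|y\|^2+\ip{u_j}{y}$ with $b'(a)=-2\eps+\sL\max\{0,a-\Delta/(4\eps)\}$, and start at the origin. The initial gap is $\Delta/2+2\eps^2/\sL\le\Delta$. If $\alpha n\sL\le4$, then $a\le\Delta/(4\eps)$ throughout the stated range, and so $|b'(a)|=2\eps$.

Otherwise put $q=1-\alpha\sL$. Then $y_{t+1}=q^ny_t-\alpha\sum_lq^{n-l}u_{\pi_t^l}$. The norm $\beta$ of the last term does not depend on the permutation. Its last $h=\lceil1/(2\alpha\sL)\rceil$ weights are at least $1/2$, and its first $\lfloor n/2\rfloor\ge h$ weights are at most $e^{-2}$. By \eqref{eq:simplex},
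\[
\beta^2\ge\alpha^2\sigma^2h/18\ge\sigma^2/(9n\sL^2).
\]
Since $q^n\le e^{-4}$, we have $\|y_t\|\ge\beta(1-\sum_{k\ge1}e^{-4k})\ge\beta/2$ for all $t\ge1$. Hence $\|\nabla f(x_t)\|\ge\sigma/(6\sqrt n)>\eps$.
\end{proof}

When $\sigma^2\asymp n\eps^2$ and $\sL\Delta/\eps^2\ge n$, this instance costs $\Omega(n\sL\Delta/\eps^2)$ evaluations at any constant step size, whereas $\RRpd$ needs $\tilde{\mathcal O}(\sL\Delta/\eps^2)$.

\section{Conclusion and Discussions}
A stopping test for $\RR$ can also serve as a trigger for step decay. Used this way, it yields a stationary last iterate after $\tilde{\mathcal O}(N_\star)$ evaluations with high probability. For $\eps\lesssim\sigma/\sqrt n$, this is optimal up to logarithms over the whole range $0\le\rho\le\sL$.

Several questions remain. For $\eps\gg\sigma/\sqrt n$, we do not show that the term $n\bar\rho$ is necessary. The lower bound uses dimension $n+1$ and concerns the update \eqref{eq:RR}, so it does not restrict momentum, variance reduction, or step sizes that vary within an epoch. We also made no attempt to optimize the logarithmic factors.

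\begin{thebibliography}{99}\small
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{barany} I. B\'ar\'any. On the power of linear dependencies. In \emph{Building Bridges}, Springer, 2008.
\bibitem{brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{cha} J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. \emph{ICML}, 2023.
\bibitem{chenzhang} Z. Chen and Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444.
\bibitem{dls} A. Daniilidis, O. Ley, and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. \emph{J. Math. Pures Appl.}, 2010.
\bibitem{dd} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
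\bibitem{survey} K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798.
\bibitem{foster} D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
\bibitem{freedman} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{ge} R. Ge, S. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019.
\bibitem{dog} M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. \emph{ICML}, 2023.
\bibitem{lzsl} X. Li, Z. Zhu, A. M.-C. So, and J. D. Lee. Incremental methods for weakly convex optimization. arXiv:1907.11687.
\bibitem{lzb} C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
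\bibitem{lgh} H. Liu, T. Guo, and C. Han. A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method: Relaxed stepsize conditions and beyond. arXiv:2610.29166.
\bibitem{liu} Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406. Preliminary version in \emph{COLT}, 2026.
\bibitem{liuzhou} Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. \emph{ICML}, 2024.
\bibitem{mkr} K. Mishchenko, A. Khaled, and P. Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \emph{NeurIPS}, 2020.
\bibitem{nguyen} L. Nguyen, Q. Tran-Dinh, D. Phan, P. H. Nguyen, and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. \emph{JMLR}, 2021.
\bibitem{pesme} S. Pesme, A. Dieuleveut, and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. \emph{ICML}, 2020.
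\bibitem{rajput} S. Rajput, A. Gupta, and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. \emph{ICML}, 2020.
\bibitem{safran} I. Safran and O. Shamir. How good is SGD with random shuffling? \emph{COLT}, 2020.
\bibitem{tb} A. Taylor and F. Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. \emph{COLT}, 2019.
\bibitem{wang} X. Wang, S. Magn\'usson, and M. Johansson. On the convergence of step decay step-size for stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem{yuli} H. Yu and X. Li. High probability guarantees for random reshuffling. arXiv:2311.11841.
\end{thebibliography}

\end{document}
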